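\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{examples}[theorem]{Examples}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\arcosh}{arcosh}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\PK}{\mathcal{P}_K}
\newcommand{\pv}{\mathrm{p.v.}\!}

\begin{document}

\title{Variance minimizing polynomial martingales and the divergence of their
dual upper bounds in a Gaussian one-period problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the martingale that minimizes the variance of the dual estimator of a
Bermudan product over the Wiener chaos truncated at degree $K$. The
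minimization concerns one period: either there are two exercise dates, or the
later martingale increments are exact. We assume that the value at the end of
the period is a function of one Gaussian factor with a single kink, bounded
together with four derivatives on either side of it, and that immediate
exercise is strictly suboptimal. The basic example is the Black--Scholes put.

We show that the minimal variance is asymptotic to an explicit multiple of
$K^{-3/2}$, and that nevertheless the resulting upper bound does not converge
to the price. If the kink lies within $2/5$ standard deviations of the mean of
the factor, the upper bound tends to infinity at the rate
$\exp(K^{1/3+o(1)})$. Thus the uniform integrability condition in the
stability theorem of Schoenmakers, Huang and Zhang cannot be dropped even for
exact minimizers, a standard basis and a plain put.
\\[0.2cm]\emph{Keywords:} Bermudan options, duality, surely optimal
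martingales, variance minimization, Wiener chaos, weighted polynomial
approximation.
\\[0.2cm]\emph{MSC:} 60G40, 41A10, 65C05, 91G60
\end{abstract}

\section{Introduction}

By the duality of \citet{Ro} and \citet{HK}, each martingale yields an upper
bound for a Bermudan product, namely the expectation of a pathwise maximum.
\citet{SHZ} showed that this bound is exact whenever the maximum has variance
zero (their Theorem~10). They also showed that the bounds converge to the
price along any uniformly integrable sequence of martingales whose variances
tend to zero (their Theorem~12). On this basis they proposed to select a
martingale from a rich family by minimizing the variance.

Their Example~14, which they attribute to a remark of C.~Bender, shows that
uniform integrability is needed for arbitrary sequences. There the cash-flow
is zero and the martingales take a large value with small probability. These
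martingales are not minimizers in any linear space, because the zero
martingale has a smaller variance. So the example leaves open the question
that matters for the method: if the variance is \emph{minimized} over an
increasing, dense sequence of standard linear spaces, do the upper bounds
converge to the price?

Later convergence results concern other criteria. \citet{Be} minimizes the
mean plus a multiple of the standard deviation. \citet{Le} minimizes the mean
over a truncated Wiener chaos and proves convergence as the truncation is
removed. \citet{BHS} minimize the largest sample value, \citet{BS} randomize
the mean, and \citet{AKL} use a strictly convex surrogate. Uniform
integrability is again assumed by \citet[Proposition~4.9]{YW} for a second
moment criterion. To our knowledge the question for the variance itself has
not been answered.

We answer it in the negative for the truncated Wiener chaos. For an
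at-the-money Black--Scholes put with two exercise dates and usual parameters,
the variance minimizer of degree $K$ has variance of order $K^{-3/2}$, while
its upper bound is
\[
\exp\big(K^{1/3+o(1)}\big).
\]
The product and the basis are fixed, and there is no sampling or optimization
error. Rare large values, as in the example of \citet{SHZ}, are produced by
the minimization itself.

The paper is organized as follows. Section~\ref{sec2} describes the setting
and states the main result (Theorem~\ref{main}). In Section~\ref{sec3} we
construct a polynomial martingale with very small variance
(Theorem~\ref{constr}). In Section~\ref{sec4} we prove lower bounds for the
variance in terms of the size of the dual upper bound (Theorems~\ref{small}
and~\ref{large}). These results are combined in Section~\ref{sec5}. The tools
come from weighted approximation: the discretization of logarithmic potentials
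(see \citet{To}), the Mhaskar--Saff inequality (see \citet{ST}), contour
formulas for approximation errors in the style of Hermite and Bernstein, and
Szeg\H{o}'s method of outer functions. Standard facts and a technical lemma
are collected in an Appendix.

\section{Dual upper bounds and polynomial martingales}\label{sec2}

Let $(Z_n)_{0\le n\le T}$ be a non-negative discounted cash-flow with Snell
envelope $Y^*$, and let $\mathcal F_0$ be trivial. For a martingale $M$ with
$M_0=0$ put $\vartheta_n(M)=\max_{n\le k\le T}(Z_k-M_k+M_n)$. Then
\[
E\vartheta_0(M)\ge Y_0^*,\qquad
\vartheta_0(M)=\max\big(Z_0,\vartheta_1(M)-M_1\big).
\]
We consider the choice of $M_1$ when $\vartheta_1(M)=Y_1^*$. This is
automatic for $T=1$. For $T>1$ it holds if the increments of $M$ after date
$1$ are those of the Doob martingale of $Y^*$.

Let $G=(G_1,\dots,G_d)$ be an $\mathcal F_1$-measurable standard Gaussian
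vector, and let $\gamma$ be the standard normal density on $\mathbb R$. We
assume throughout that $Y_1^*=f(G_1)$, where:
\begin{enumerate}
\item[(H1)] $f$ is continuous and, for some $x_0$, of class $C^4$ on
$(-\infty,x_0]$ and on $[x_0,\infty)$, with $f,f',\dots,f^{(4)}$ bounded and
$j:=f'(x_0+)-f'(x_0-)\ne0$;
\item[(H2)] $g:=Ef(G_1)-Z_0>0$, so that $Y_0^*=Ef(G_1)$.
\end{enumerate}
We take $M_1=p(G)$, where $p$ is a polynomial of total degree at most $K$ that
is \emph{centered}, i.e.\ $Ep(G)=0$. The dual estimator is then
\[
\vartheta(p):=\max\big(Z_0,f(G_1)-p(G)\big).
\]
This space of polynomials is rotation invariant. So the setting covers the
truncated Wiener chaos in the Brownian increments over any time grid, with
$G_1$ the normalized endpoint of the Brownian motion.

\begin{examples}\label{put}
(i) Consider a Black--Scholes put with spot $X_0$, strike $\bar s$, interest
rate $r_0$, volatility $\sigma$ and exercise dates $0$ and $t_1$. Then (H1)
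holds with
\[
x_0=\frac{\log(\bar s/X_0)-(r_0-\sigma^2/2)t_1}{\sigma\sqrt{t_1}},
\]
and (H2) holds, for instance, if $X_0\ge\bar s$. For $X_0=\bar s$,
$r_0=0.05$, $\sigma=0.2$ and $t_1\le3$ we have $|x_0|\le0.26$.

(ii) Let the put have further exercise dates $t_2<\dots<t_T$, and let
$r_0>0$. The discounted continuation value $\mathcal C(s)$ at $t_1$ is a
Gaussian convolution in $\log s$ of a bounded function, so it has bounded
derivatives of all orders in $\log s$. Moreover $\mathcal C>0$,
$\mathcal C(0+)=e^{-r_0t_2}\bar s$ and $\mathcal C'>-e^{-r_0t_1}$. Hence
$\mathcal C(s)-e^{-r_0t_1}(\bar s-s)$ has exactly one zero, which is simple.
Thus (H1) holds with $x_0$ the standardized exercise boundary at $t_1$, and
(H2) says that $X_0$ lies in the continuation region.
\end{examples}

The variance of $\vartheta(p)$ attains its minimum. Indeed,
$\vartheta(p)-p^-(G)$ is bounded uniformly in $p$, and $\Var p^-(G)$ is
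continuous, positively homogeneous of degree two, and positive for centered
$p\neq0$.

\begin{theorem}\label{main}
Assume (H1) and (H2). Let $p_K$ be any minimizer of $\Var\vartheta(p)$ over
the centered polynomials of degree at most $K$, and put
\[
V_K=\Var\vartheta(p_K),\qquad B_K=E\vartheta(p_K)-Y_0^*.
\]
There are $c,C>0$, depending only on $f$ and $Z_0$, such that the following
holds for all large $K$, uniformly in $d\ge1$.
\begin{enumerate}
\item[(i)] $V_K=(1+o(1))\dfrac{j^2\gamma(x_0)}{3\pi(2K)^{3/2}}$.
\item[(ii)] $B_K\le\exp(CK^{1/3}\log K)$.
\item[(iii)] If $x_0\ne0$, then $B_K>g/(e^{x_0^2}-1)$.
\item[(iv)] If $|x_0|\le2/5$, then $B_K\ge\exp(cK^{1/3}/\log^2K)$.
\end{enumerate}
In particular, $V_K\to0$ and $\liminf_KB_K>0$ for every position of the kink.
\end{theorem}

The proof occupies Sections~\ref{sec3}--\ref{sec5}. Let $\PK$ be the space of
real polynomials in one variable of degree at most $K$, let
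$\|\cdot\|_\gamma$ be the norm of $L^2(\gamma)$, and let $\Pi_K$ be the
orthogonal projection onto $\PK$. We put
\begin{gather*}
a=\sqrt{2K},\qquad y=x-x_0,\qquad A=|j|\sqrt{\gamma(x_0)}/\pi,\\
v(\omega)=\frac{\pi A^2}{3\omega^3},\qquad
w=\frac{A^2}{a^4}=-\frac{v'(a)}\pi .
\end{gather*}
So (i) reads $V_K\sim v(a)$. All estimates are for large $K$. Unless they are
called absolute, constants may depend on $f$, $Z_0$ and the constants in the
hypotheses at hand. Integrals without a differential are with respect to $dx$.

For $q\in\PK$ and $\Lambda>0$ define
\[
J(q,\Lambda)=\int\max(-\Lambda,f-q)^2\gamma .
\]
If $p\in\PK$ and $\mu>Z_0$, then
\begin{equation}\label{VJ}
E(\vartheta(p)-\mu)^2=J(p+\mu,\mu-Z_0).
\end{equation}
We also use the semicircle density of mass $K$ and its potential,
\[
\rho(t)=\frac1\pi\sqrt{(a^2-t^2)^+},\qquad
U(\zeta)=\int\log|1-\zeta/t|\,\rho(t)\,dt\quad(\zeta\in\mathbb C).
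\]
We have $U(x)=x^2/2$ on $[-a,a]$ and $|\nabla U|\le a$; see (A1) in the
Appendix.

\begin{remark}
The following picture is only meant as a guide to the proof. A polynomial that
oscillates with frequency $\omega$ resolves the kink up to a squared error
$v(\omega)$. Least squares allows growth like $e^{x^2/4}$ and hence frequency
$\sqrt K$. The functional $J$ charges only $\Lambda^2$ for large positive
values of $q$. In the tails this allows growth like $e^{x^2/2}$, and hence a
frequency close to $a$. For $x_0$ near zero, switching between the two regimes
at $|x|=L$ loses about $1/L+L^2/a$ in frequency, and it makes the mean about
$e^{L^2/4}$, up to powers of $K$. The loss is smallest for
$L^2\approx K^{1/3}$.
\end{remark}

\section{Construction of a martingale with small variance}\label{sec3}

We first construct polynomials whose modulus follows a prescribed profile. Let
$\ell=\epsilon a^{1/3}$, with an absolute $\epsilon\in(0,1)$ fixed below. Let
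$\beta$ be smooth and even, with $0\le\beta\le1$, $\beta=1$ on $[-\ell,\ell]$,
$\beta=0$ for $|x|\ge\ell+1/\ell$, and $|\beta^{(n)}|\le C\ell^n$ for $n=1,2$.
For $0\le b\le1/4$ put
\[
h_b(x)=\beta(x)\big(b(x^2-\ell^2)-x^2/2\big),\qquad Q_b=U+h_b+b\ell^2,
\]
where $h_b$ is extended to each half-plane by its Poisson integral. On the
real line, $Q_b=bx^2$ for $|x|\le\ell$, and $Q_b\le U+b\ell^2$ everywhere.

The function $h_b$ is the logarithmic potential
$\int\log|\zeta-t|\rho_b(t)\,dt$ of
\[
\rho_b(x)=\frac1{\pi^2}\int_0^\infty
\frac{h_b(x+t)+h_b(x-t)-2h_b(x)}{t^2}\,dt,
\]
which is $1/\pi$ times its normal derivative and has integral zero. On
$\mathbb R$ we have $|h_b^{(n)}|\le C\ell^{2+n}$ for $n=0,1,2$. Splitting the
integral at $t=1/\ell$ gives $|\rho_b|\le C\ell^3$, and clearly
$|\rho_b(x)|\le C\ell^3/x^2$ for $|x|\ge2\ell$. By the maximum principle,
$|\nabla h_b|\le C\ell^3$. These constants are absolute, and we fix $\epsilon$
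so that $|\nabla h_b|\le a/10$.

\begin{lemma}\label{discr}
There is an absolute constant $C_0$ with the following property. For
$0\le b\le1/4$ and $\nu\in\{1/2,1\}$ there is a real polynomial $P_{b,\nu}$ of
degree at most $\nu K$ such that
\begin{equation}\label{glob}
\big|\log|P_{b,\nu}(\zeta)|-\nu Q_b(\zeta)\big|\le C_0\log(a+|\zeta|)
\qquad\text{for }|\Im\zeta|\ge1/a .
\end{equation}
For $|\zeta|\le3\ell/4$ we have
$P_{b,1}(\zeta)=e^{b\zeta^2+\delta(\zeta)}\cos\Theta(\zeta)$, where $\delta$
and $\Theta$ are analytic, $\Theta$ is real on the real axis, and
\begin{equation}\label{loc}
|\delta(\zeta)|\le C_0|\zeta|^2\frac{\log a}{\ell^2},\qquad
\Theta'(\zeta)=a+\frac{(4b-1)\ell}\pi+O\Big(\frac{1+|\zeta|^2}\ell\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $N(t)=\int_0^t(\rho+\rho_b)$. Then $N(\infty)=K/2$ and
$Q_b(\zeta)=\int_0^\infty\log|1-\zeta^2/t^2|\,dN(t)$. The function $N$
increases strictly on $[0,a/2]$, and its total decrease beyond $a/2$ is
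$O(\ell^3/a)=O(1)$. For integers $1\le k\le\nu K/2$ let $t_k$ be the first
positive solution of $\nu N(t)=k-1/2$, and put
\[
P_{b,\nu}(\zeta)=\prod_k(1-\zeta^2/t_k^2).
\]
The counting function of the $t_k$ differs from $\nu N(t)$ by at most
$C\min(1,at)$. By integration by parts, the left side of \eqref{glob} is at
most
\[
C\int_0^\infty\min(1,at)\Big|\frac1{t-\zeta}+\frac1{t+\zeta}-\frac2t\Big|\,dt .
\]
For $t\le2(a+|\zeta|)$ we estimate the three fractions separately. For larger
$t$ their sum is $O(|\zeta|^2/t^3)$. This proves \eqref{glob}.

Let $\mathbb D=\{|\zeta|<\ell\}$. On the upper half of $\mathbb D$, the
function $Q_b-\Re(b\zeta^2)$ is harmonic, and it vanishes on the diameter. By
reflection it equals $\Im\Theta$ for an odd analytic function $\Theta$ on
$\mathbb D$, with $\Theta=\pi N$ on the diameter. On the upper half of
$\mathbb D$,
\[
\Im\Big(\Theta(\zeta)-\int_0^\zeta\sqrt{a^2-s^2}\,ds\Big)
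=h_b+b\ell^2+(\tfrac12-b)\Re\zeta^2 .
\]
The right side is $O(\ell^2)$, and its gradient is at most $a/10+\ell$. Hence
$|\Theta'-a|\le a/5$ on $\mathbb D$, and $\Theta'''=O(1/\ell)$ for
$|\zeta|\le3\ell/4$. Furthermore $\Theta''(0)=0$ and
\[
\Theta'(0)-a=\frac2\pi\int_0^\infty\frac{h_b(t)-h_b(0)}{t^2}\,dt
=\frac2\pi\big((b-\tfrac12)\ell+b\ell\big)+O(1/\ell).
\]
This gives the second part of \eqref{loc}.

Since $\Re\Theta'>0$, the function $\Theta$ is injective on $\mathbb D$ and is
real only on the diameter. So $\cos\Theta$ and $P_{b,1}$ have the same simple
zeros in $\mathbb D$. This defines an even analytic $\delta$ with
$\delta(0)=0$. For $|\Im\zeta|\ge1/a$ we have $|\Im\Theta|\ge4/5$, hence
$\log|\cos\Theta|=|\Im\Theta|+O(1)$, and \eqref{glob} gives
$\Re\delta\le C\log a$.

To cross the real axis, choose $x_1\in(0.8\ell,0.9\ell)$ with
$\Theta(x_1)\in\pi\mathbb Z$. On the segments $\pm x_1+i[-1/a,1/a]$ the
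function $\Theta$ stays within $6/5<\pi/2$ of $\pi\mathbb Z$, so
$|\cos\Theta|\ge c$. There also $|P_{b,1}|\le|P_{b,1}(x_1+i/a)|$, because all
zeros are real. Thus $\Re\delta\le C\log a$ on these segments and, by the
maximum principle, for all $|\zeta|\le0.8\ell$. The Borel--Carath\'eodory
inequality and the double zero of $\delta$ at $0$ give the first part of
\eqref{loc}.
\end{proof}

Note that the term of order $\ell$ in \eqref{loc} vanishes for $b=1/4$. This
cancellation is what makes the next result possible.

\begin{theorem}\label{constr}
Under (H1) and (H2) there is a centered $p\in\PK$ with
\[
\Var\vartheta(p)\le v(a)\big(1+Ca^{-4/3}\log a\big).
\]
\end{theorem}

\begin{proof}
It suffices to find such a $p$ of degree $K+O(1)$, since a bounded change of
$K$ changes $v(a)$ by a factor $1+O(a^{-2})$. Let $D\ge C_0$ be a large
absolute constant, to be fixed in Step~4, and put
\[
b=\frac14-\frac{D\log a}{\ell^2},\qquad\tau=\frac{20\log a}a,\qquad
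H(\zeta)=P_{b,1}(\zeta-i\tau).
\]

\emph{Step 1: the polynomial $H$ near the kink.} For $|\zeta|\le\ell/2$ and
$\Im\zeta\le0$ we have $\Im\Theta(\zeta-i\tau)\le-16\log a$. So $H$ has no
zeros there, and with $\zeta'=\zeta-i\tau$,
\[
\log H(\zeta)=b\zeta'^2+\delta(\zeta')+i\Theta(\zeta')-\log2
+\log\big(1+e^{-2i\Theta(\zeta')}\big).
\]
The last term and its first three derivatives are $O(a^{-29})$. Define
\[
W(\zeta)=e^{\Psi(\zeta)}=\frac{H(\zeta)e^{-\zeta^2/4}}{H(x_0)e^{-x_0^2/4}},
\qquad\Psi(x_0)=0.
\]
By \eqref{loc} and Cauchy's estimates, $\Psi''$ and $\Psi'''$ are bounded on
$[-\ell/2,\ell/2]$, and
\begin{equation}\label{Psi1}
\Psi'(\zeta)=ia+O(\ell^{-1}\log a)\qquad(|\zeta-x_0|\le1,\ \Im\zeta\le0).
\end{equation}
For real $|x|\le\ell/2$ we have $\Im\Theta'(x-i\tau)=O(\tau)$, and so
\[
\Re\Psi(x)=-\frac{D\log a}{\ell^2}(x^2-x_0^2)
+\Re\big(\delta(x-i\tau)-\delta(x_0-i\tau)\big)+O(\tau|y|).
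\]
For $|y|\le1$ we use $\delta'=O(\ell^{-2}\log a)$, and for $|y|\ge1$ we use
\eqref{loc} and $D\ge C_0$. In both cases
\begin{equation}\label{Psi2}
\Re\Psi(x)\le C|y|\ell^{-2}\log a\qquad(|x|\le\ell/2).
\end{equation}

\emph{Step 2: the approximation error.} Let
$\Delta(s)=js+\frac12\big(f''(x_0+)-f''(x_0-)\big)s^2$ and
\[
f_0(x)=\frac1\pi\Re\int_0^1\frac{\Delta(-it)}{y+it}\,dt .
\]
This function differs from $\pi^{-1}\Delta(y)\arctan(1/y)$ by a polynomial,
hence from $\frac12\Delta(y)\sgn y$ by a real analytic function. It is
bounded, together with its derivatives, for $|y|\ge1$. So $f-f_0$ has a
Lipschitz second derivative, and by (A2)
\[
u_1:=(f-f_0)-\Pi_K(f-f_0)\quad\text{satisfies}\quad\|u_1\|_\gamma=O(a^{-3}).
\]
Now put
\[
k(t)=\frac{H(x_0)\Delta(-it)}{H(x_0-it)},\qquad
\alpha(x)=\int_0^1\frac{k(t)}{y+it}\,dt,\qquad
u_0=\frac1\pi\Re\frac{H\alpha}{H(x_0)} .
\]
Since $y+it$ divides $H(x)-H(x_0-it)$, we have $f_0-u_0\in\PK$.

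\emph{Step 3: the size of $u_0$.} By \eqref{Psi1} there is a real constant
$c_1$ such that
\[
k(t)=-ijte^{-at}\big(1+ic_1t+O(t^2+t\ell^{-1}\log a)\big),\qquad0\le t\le1.
\]
Therefore $|\alpha|\le C\min(a^{-1},a^{-2}|y|^{-1})$ and
$|\alpha'|\le Ca^{-2}y^{-2}$. Inserting
$(y+it)^{-1}=-i\int_0^\infty e^{isy-st}ds$ gives
\[
\alpha(x)=-j\int_0^\infty\frac{e^{isy}}{(a+s)^2}
\Big(1+\frac{2ic_1}{a+s}+O\Big(\frac{\log a}{a\ell}\Big)\Big)ds,
\]
where the error term does not depend on $x$. Thus $\alpha$ is in the Hardy
space $H^2$. The term with $c_1$ is imaginary, so Plancherel's theorem yields
\[
\int|\alpha|^2=\frac{2\pi j^2}{3a^3}\big(1+O(a^{-4/3}\log a)\big).
\]
We have $u_0\sqrt\gamma=\pi^{-1}\sqrt{\gamma(x_0)}\,\Re(W\alpha)$ and
$\int_{|x|\le\ell/2}|y||\alpha|^2\le Ca^{-4}\log a$. Lemma~\ref{osc} of the
Appendix and \eqref{Psi2} now give
\begin{equation}\label{inner}
\int_{|x|\le\ell/2}u_0^2\gamma\le v(a)\big(1+Ca^{-4/3}\log a\big).
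\end{equation}

\emph{Step 4: making the error one-sided in the tails.} In this step
$C_1,C_2,C_3,n_0$ are absolute and do not depend on $D$. By \eqref{glob} and
$|\nabla Q_b|\le2a$,
\[
|u_0(x)|\le(a+|x|)^{C_1}e^{Q_b(x)}\qquad(x\in\mathbb R).
\]
For a suitable integer $n_0$, the polynomial
$P^+(x)=a^{-D}(a^2+x^2)^{n_0}|P_{1/4,1/2}(x+i/a)|^2$ satisfies
\[
(a+|x|)^{C_1}\le a^De^{-Q_{1/4}(x)}P^+(x)\le(a+|x|)^{C_2}.
\]
Its degree is at most $K+2n_0$. For $|x|\ge\ell$ we have
$Q_{1/4}-Q_b\ge D\log a$, and hence $P^+\ge|u_0|$. The same bounds and (A1)
give
\[
\int_{\ell/2\le|x|\le\ell}u_0^2\gamma+\int_{|x|\le\ell}(P^+)^2\gamma
\le a^{C_3-D/2},\qquad\int P^+\gamma\le a^{C_3-D}e^{\ell^2/4}.
\]
We fix $D\ge\max(C_0,2C_3+12)$ and put $u=u_0+u_1-P^+$. Then $q=f-u$ is a
polynomial of degree at most $K+2n_0$. By \eqref{inner} and the triangle
inequality,
\[
\int_{|x|\le\ell}u^2\gamma\le v(a)\big(1+Ca^{-4/3}\log a\big),
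\]
while $u_1-2P^+\le u\le u_1$ for $|x|\ge\ell$. Let $\mu=\int q\gamma$,
$p=q-\mu$ and $\Lambda=\mu-Z_0=g-\int u\gamma$. It follows that
$0<\Lambda\le C+2a^{-6}e^{\ell^2/4}$. Finally, by \eqref{VJ},
\[
\Var\vartheta(p)\le J(q,\Lambda)\le\int_{|x|\le\ell}u^2\gamma
+\|u_1\|_\gamma^2+\Lambda^2\int_{|x|>\ell}\gamma ,
\]
and the last two terms are $O(a^{-6})$.
\end{proof}

\section{Lower bounds for the variance}\label{sec4}

\subsection{A test function}

We bound $J$ from below by testing $f-q$ against functions that annihilate
$\PK$. They are built from weights which may be irregular in the tails.

\begin{definition}\label{adm}
Let $\sqrt{\log a}\le R\le a$. A measurable function $m>0$ on $\mathbb R$ is
\textbf{admissible} with radius $R$ if:
\begin{enumerate}
\item[(a)] $m=\sqrt\gamma$ on $[-R,R]$;
\item[(b)] $\phi:=\log m+U$ satisfies $\int_{|x|>R}|\phi|x^{-2}\le CR$;
\item[(c)] wherever $m>\sqrt\gamma$, we have
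$|p(x)|m(x)\le a^{-4}|x|^{-1}\|p\|_\gamma$ for all $p\in\PK$;
\item[(d)] the \emph{frequency}
$\displaystyle\omega:=\frac1\pi\,\pv\int\frac{\log m(x_0)-\log m(x)}{y^2}$
lies in $[a/2,2a]$.
\end{enumerate}
\end{definition}

On $[-R,R]$ we have $\phi=\phi_1$, where
$\phi_1(x):=x^2/4-\frac14\log2\pi$. The normal derivative of $U$ at $x_0$ is
$\sqrt{a^2-x_0^2}$, so
\begin{equation}\label{freq}
\pi(\omega-a)=\pv\int\frac{\phi(x_0)-\phi(x)}{y^2}+O(1/a).
\end{equation}
We shall also use that, as $s\to\infty$,
\begin{equation}\label{elem}
\begin{split}
\pv\int_{-s}^s\frac{\phi_1(x_0)-\phi_1(x)}{y^2}
&=-\frac s2+\frac{x_0^2}s+O(s^{-3}),\\
\int_{|x|>s}\frac1{y^2}&=\frac2s+\frac{2x_0^2}{s^3}+O(s^{-5}).
\end{split}
\end{equation}

\begin{lemma}\label{test}
For admissible $m$ there is a real function $\psi$ such that
$|\psi|\le A\omega^{-2}|y|^{-1}$,
\begin{equation}\label{t1}
\int(f-q)m\psi=v(\omega)+O(a^{-5})\qquad\text{uniformly in }q\in\PK,
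\end{equation}
and, for $\sqrt{\log a}\le r\le\min(0.96R,\sqrt a)$,
\begin{equation}\label{t2}
\int_{-r}^r\psi^2=v(\omega)-(1+o(1))\frac{A^2}{\omega^4r}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Omega$ be an outer function in the upper half-plane with boundary values
$me^{i\theta}$; see (A3). Then $\log|\Omega|=\tilde\phi-U$, where $\tilde\phi$
is the Poisson integral of $\phi$. The function $\tilde\phi-\Re\phi_1(\zeta)$
vanishes on $(-R,R)$, and by (b) it is $O(R^2)$ on the half-disk of radius
$0.99R$. By reflection, its derivatives of order $n$ are $O(R^{2-n})$ for
$|\zeta|\le0.96R$. The Cauchy--Riemann equations give $\theta'(x_0)=\omega$
and
\[
\theta^{(n)}=O(1)\quad(n=2,3,4)\qquad\text{for }|x|\le\min(0.96R,\sqrt a).
\]
We normalize $\theta(x_0)=0$ and define
\[
\chi(x)=\int_0^\infty\frac{e^{isy}}{(\omega+s)^2}\,ds,\qquad
\psi=-\sgn(j)\,A\Re(e^{i\theta}\chi).
\]
Then $\chi\in H^2$ and $\int|\chi|^2=2\pi/(3\omega^3)$. Rotating the path of
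integration gives $\chi=\pm i\int_0^\infty e^{-t|y|}(\omega\pm it)^{-2}dt$
with $\pm=\sgn y$. Hence $|\chi|\le\omega^{-2}|y|^{-1}$, with asymptotic
equality as $\omega|y|\to\infty$, and $|\chi'|\le\omega^{-2}y^{-2}$. This
proves the bound on $\psi$, and Lemma~\ref{osc} gives \eqref{t2}.

For $p\in\PK$ we have $pm\in L^2$ by (c). Thus $p\Omega\in H^2$ and
$\int p\Omega\chi=0$, so that $\int pm\psi=0$. Let $\eta$ be a fixed smooth
cutoff that equals $1$ for $|y|\le1/2$ and $0$ for $|y|\ge1$. Put
$f_1=(1-\eta)f$. By (A2), and by (c) applied to $1$ and to $\Pi_Kf_1$, we have
$\int(f_1-\Pi_Kf_1)^2m^2=O(a^{-8})$. Consequently
$\int f_1m\psi=O(a^{-11/2})$.

It remains to treat $\eta f$. The function
$F=\eta f\sqrt\gamma\,e^{i(\theta-\omega y)}$ is continuous and has four
bounded derivatives on either side of $x_0$. The jump of $F'$ at $x_0$ is
$j\sqrt{\gamma(x_0)}$. The jump of $F''$ is real, because $\theta-\omega y$
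has a double zero at $x_0$. Four integrations by parts give
\[
\Re\int Fe^{i\xi y}=-j\sqrt{\gamma(x_0)}\,\xi^{-2}+O(\xi^{-4}).
\]
We integrate against $\xi^{-2}d\xi$ over $[\omega,\infty)$ and obtain
$\Re\int\eta f\Omega\chi=-j\sqrt{\gamma(x_0)}/(3\omega^3)+O(a^{-5})$. This
proves \eqref{t1}.
\end{proof}

\subsection{Martingales with a moderate upper bound}

In the rest of Section~\ref{sec4} we let $\Lambda\ge g$, and all estimates are
uniform in $\Lambda$. We define $L>0$ by
\begin{equation}\label{defL}
\Lambda^2\gamma(L)=w/2,\qquad\text{that is,}\qquad
L^2=4\log\Lambda+8\log a+\mathrm{const}.
\end{equation}
For $q\in\PK$ we write $u=f-q$. We call $q$ \emph{competitive} if
\[
J(q,\Lambda)\le2v(a)\qquad\text{and}\qquad\int|u|\gamma\le a^2\Lambda .
\]
In this case (A1) gives
\begin{equation}\label{apriori}
|q|\le Ca^4\Lambda e^U\ \text{ on }\mathbb C,\qquad
|u|\le Ca^4\Lambda e^U\ \text{ on }\mathbb R.
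\end{equation}
The next lemma shows that the truncation in $J$ is inactive near the origin.

\begin{lemma}\label{notrunc}
Let $L_1^2=L^2-4\log a-8\log L-C_4$ with a sufficiently large constant $C_4$.
Then $L_1\ge0.7L$, and every competitive $q$ satisfies $|u(x)|<\Lambda$ for
$|x|\le\min(a,L_1)$.
\end{lemma}

\begin{proof}
The first claim follows from $4\log a\le L^2/2+C$. Suppose that
$|x_1|\le\min(a,L)$ and $|u(x_1)|\ge\Lambda$. By \eqref{apriori} we have
$|q-f(x_1)|\le C\Lambda e^{L^2}$ for $|\zeta-x_1|\le2/a$. Let $q_n$ be the
Taylor polynomial of $q-f(x_1)$ at $x_1$ of degree $n=\lceil2L^2\rceil$. On
$I=[x_1-1/a,x_1+1/a]$ we get
\[
|q_n+u|\le C\Lambda e^{L^2}2^{-n}+C/a=o(\Lambda).
\]
By Markov's inequality (A4), $|q_n|\ge\frac12\max_I|q_n|$ on a subinterval of
length $1/(2an^2)$. There $|u|\ge\Lambda/3$ and $\gamma\ge c\gamma(x_1)$.
Hence $2v(a)\ge c\Lambda^2\gamma(x_1)/(aL^4)$. By \eqref{defL} this means
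$e^{(L^2-x_1^2)/2}\le Ca^2L^4$, so $|x_1|>L_1$.
\end{proof}

\begin{theorem}\label{small}
Fix $0<\kappa\le1$. If $K$ is large and $L\le a^{2/5}$, then for all
$q\in\PK$,
\begin{equation}\label{lagr}
J(q,\Lambda)+\frac{2.01\,w}{\kappa\Lambda L}\int|u|\gamma\ \ge\
v(a)+\frac wL\big(2.35-2x_0^2-2\log\kappa\big).
\end{equation}
\end{theorem}

\begin{proof}
Denote the left side by $\mathcal J$. If $q$ is not competitive, then
$\mathcal J\ge2v(a)$ and we are done. Otherwise put
\[
S=\{x:u(x)<-\Lambda\}\cup\{|x|>2L\},\qquad
\lambda=\frac{\sqrt w}{\kappa\Lambda L}.
\]
By Lemma~\ref{notrunc}, $S$ does not meet $[-0.7L,0.7L]$. Define
\[
m(x)=\begin{cases}
\sqrt{\gamma(x)},&x\notin S,\\
\lambda|x|\gamma(x),&x\in S,\ |x|\le a,\\
a^{-12}\Lambda^{-1}|x|^{-1}e^{-U(x)},&|x|>a.
\end{cases}
\]
This weight is admissible with radius $0.7L$. Indeed,
$|\phi|\le C(L^2+\log(2+|x|))$ gives (b), and by \eqref{freq} also
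$\omega=a+O(L)$. Condition (c) follows from (A1), since $m\le\sqrt\gamma$ on
$[-a,a]$. Let $\psi$ be given by Lemma~\ref{test}.

\emph{Step 1: testing.} Off $S$ we use $2um\psi\le u^2\gamma+\psi^2$. Since
$\Lambda^2\int_{|x|>2L}\gamma=o(w/L)$,
\[
\int_{S^c}u^2\gamma\le J(q,\Lambda)-\Lambda^2\int_S\gamma+o(w/L).
\]
By \eqref{t2} with $r=2L/3$, and by $\psi^2\le(1+o(1))w/y^2$ for $|x|>r$,
\[
\int_{S^c}\psi^2\le v(\omega)+\frac{3w}{2L}-w\int_Sy^{-2}+o(w/L).
\]
On $S\cap[-a,a]$ we have $2|um\psi|\le2.01\lambda\sqrt w\,|u|\gamma$. By
\eqref{apriori}, the region $|x|>a$ contributes $O(a^{-10})$. Thus
\eqref{t1} and the convexity of $v$ give
\begin{equation}\label{tested}
\frac{\mathcal J-v(a)}w\ge-\pi(\omega-a)-\frac3{2L}
+\int_S\Big(\frac{\Lambda^2\gamma}w+\frac1{y^2}\Big)+o(1/L).
\end{equation}

\emph{Step 2: the frequency.} On $S\cap[-a,a]$ we have $\phi=\phi_2$, where
$\phi_2(x):=\log(\lambda|x|)-\frac12\log2\pi$. For $|x|>a$ we have
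$\phi=\phi_2+O(\log|x|)$, and this error contributes $o(1/L)$ to
\eqref{freq}. By \eqref{defL},
\[
\phi_1(x)-\phi_2(x)
=\frac{x^2+L^2}4+\frac12\log\pi+\log\kappa-\log\frac{|x|}L .
\]
Let $S^\circ=\{|x|>L\}$. By \eqref{elem} and
$\int_{S^\circ}\log(|x|/L)x^{-2}=2/L$,
\[
\int_{S^\circ}\frac{\phi_1(x_0)-\phi_2(x)}{y^2}
=\frac L2+\frac{x_0^2+\log\pi+2\log\kappa-2+o(1)}L .
\]
Adding the first formula of \eqref{elem}, we obtain from \eqref{freq}
\[
\pi(\omega-a)=\frac{2x_0^2+\log\pi+2\log\kappa-2+o(1)}L
+\int(1_S-1_{S^\circ})\frac{\phi_1-\phi_2}{y^2}.
\]
Moreover $\int_{S^\circ}(\Lambda^2\gamma/w+y^{-2})=(3+o(1))/L$. So
\eqref{tested} becomes
\begin{equation}\label{almost}
\frac{\mathcal J-v(a)}w\ge
\frac{\frac72-\log\pi-2x_0^2-2\log\kappa+o(1)}L+\int(1_S-1_{S^\circ})\,\Xi,
\end{equation}
where $\Xi=\Lambda^2\gamma/w+(1-\phi_1+\phi_2)/y^2$.

\emph{Step 3: the set $S^\circ$ is the worst case.} The last integrand
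vanishes unless $0.7L\le|x|\le2L$. In this range, with $t=(L^2-x^2)/2$,
\[
\Xi=\tfrac12\big(e^t-1-t/x^2\big)+O(1/L).
\]
For $t\ge0$ the bracket is at least $t/2$. For $t<0$ it is at most
$-\frac14\min(1,|t|)$, because then $|t|/x^2\le\min(3/8,|t|/L^2)$. So $\Xi$
has the sign of $t$, except where $|t|\le C/L$. The exceptional set has
measure $O(L^{-2})$, and $\Xi$ is bounded on it. Since
$t(1_S-1_{S^\circ})\ge0$, the last integral in \eqref{almost} is at least
$-CL^{-2}$. As $\frac72-\log\pi=2.3552\ldots$, this proves \eqref{lagr}.
\end{proof}

\subsection{Martingales with a large upper bound}

For large $L$ there is a different obstruction. A polynomial needs some room
to grow from the size it has on $[-L_1,L_1]$ to the size allowed in the tails.

\begin{theorem}\label{large}
If $q$ is competitive and $J(q,\Lambda)\le v(a)(1+Ca^{-4/3}\log a)$, then
$L^2=O(a^{2/3}\log a)$.
\end{theorem}

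\begin{proof}
We may assume $L\ge a^{1/3}$. Suppose that $m$ is admissible with a radius $R$
such that $a^{1/3}/2\le R\le\min(a,L_1)$, and that
\begin{equation}\label{tail}
|u|m\le a^{-4}/|x|\qquad\text{for }|x|>R .
\end{equation}
Then $\int u^2m^2\le J(q,\Lambda)+a^{-8}$ by Lemma~\ref{notrunc}.
Lemma~\ref{test} with $r=a^{1/3}/3$ gives
$\int\psi^2\le v(\omega)(1+Ca^{-4/3})$. By \eqref{t1} and the Cauchy--Schwarz
inequality, $J(q,\Lambda)\ge v(\omega)(1-Ca^{-4/3})$. The hypothesis therefore
implies
\begin{equation}\label{need}
\omega\ge a-Ca^{-1/3}\log a .
\end{equation}

\emph{Case 1: $L_1>\sqrt K$.} Take $R=\sqrt K$, $m=\sqrt\gamma$ on $[-R,R]$,
and
\[
m(x)=a^{-12}|x|^{-1}\sqrt{\gamma(R)}\,e^{-K\arcosh(|x|/R)}\qquad(|x|>R).
\]
Condition (b) holds, since $|\phi|\le CK(1+\log(|x|/R))$ for $|x|>R$. By (A4),
\[
|p(x)|m(x)\le a^{-10}|x|^{-1}\Big(\int_{-R}^Rp^2\gamma\Big)^{1/2}
\qquad(|x|>R,\ p\in\PK).
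\]
This gives (c). It also gives \eqref{tail}, because
$\int_{-R}^Rq^2\gamma\le C$ by Lemma~\ref{notrunc}. From
$\int_1^\infty s^{-2}\arcosh s\,ds=\pi/2$ we find
\[
\omega=\frac1\pi\Big(\frac R2+\frac R2+\frac{\pi K}R\Big)+o(1)
=\Big(1+\frac1\pi\Big)\sqrt K+o(1).
\]
So (d) holds. Since $1+1/\pi<\sqrt2$, this contradicts \eqref{need}.

\emph{Case 2: $L_1\le\sqrt K$.} Now $L^2-L_1^2=O(\log a)$. Put
$\varrho=L_1^2/a$, so that $\varrho\le\min(L_1,a/2)$, and let
$\Gamma=(L_1,L_1+\varrho/500]$. By \eqref{apriori},
$|q|\le\Lambda e^{2L^2}$ on the disk $|\zeta-L_1|\le\varrho$. By
Lemma~\ref{notrunc}, $|q|\le2\Lambda$ on its radius $[L_1-\varrho,L_1]$. As
$\frac4\pi\arctan(500^{-1/2})<\frac1{16}$, (A5) gives
$|q|\le2\Lambda e^{L^2/8}$ on $\Gamma$.

Take $R=L_1$, $m=\sqrt\gamma$ on $[-R,R]$, and
\[
m(x)=a^{-12}\Lambda^{-1}|x|^{-1}\exp\big(-U(x)+\tfrac14L^21_\Gamma(x)\big)
\qquad(|x|>R).
\]
Then \eqref{tail} holds off $\Gamma$ by \eqref{apriori}, and on $\Gamma$
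because $U\ge L_1^2/2>3L^2/8$ there. Condition (c) follows from (A1) and
$\Lambda^{-1}e^{L^2/4}=O(a^2)$. For $|x|>R$ we have
\[
\phi=-\tfrac14L^2(1-1_\Gamma)+O(\log|x|),
\]
which gives (b). By \eqref{freq} and \eqref{elem},
\[
\pi(\omega-a)=-\frac{L_1}2+\frac{L^2}{2L_1}-\frac{L^2}4\int_\Gamma y^{-2}
+O\Big(\frac{\log a}L\Big).
\]
The first two terms on the right add up to $O(L^{-1}\log a)$, and
$\frac14L^2\int_\Gamma y^{-2}$ lies between $\varrho/2500$ and
$\varrho/1500$. So (d) holds, and \eqref{need} gives
$\varrho\le Ca^{-1/3}\log a$. This is the assertion.
\end{proof}

\section{The upper bounds due to variance minimization}\label{sec5}

\begin{proof}[Proof of Theorem~\ref{main}]
Polynomials in $G_1$ alone are allowed, so Theorem~\ref{constr} gives
\begin{equation}\label{upper}
V_K\le v(a)+Cwa^{-1/3}\log a .
\end{equation}
Let $\mu=E\vartheta(p_K)$ and $\Lambda=\mu-Z_0=B_K+g\ge g$, and define $L$ by
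\eqref{defL}. Consider the random element
$q=p_K(\,\cdot\,,G_2,\dots,G_d)+\mu$ of $\PK$, and let $u=f-q$. Then
$\vartheta(p_K)-\mu=\max(-\Lambda,u(G_1))$. Since $Eu(G_1)=-B_K$ and
$Eu^+(G_1)\le\sqrt{V_K}$, we get
\begin{equation}\label{avg}
EJ(q,\Lambda)=V_K,\qquad E\int|u|\gamma\le B_K+2\sqrt{V_K}\le2\Lambda .
\end{equation}
Hence some realization of $q$ satisfies
\[
J(q,\Lambda)+\frac{2v(a)}{a^2\Lambda}\int|u|\gamma\le V_K+\frac{4v(a)}{a^2}.
\]
By \eqref{upper} it meets the hypotheses of Theorem~\ref{large}. So
$L^2\le Ca^{2/3}\log a$, and \eqref{defL} gives (ii).

In particular $L\le a^{2/5}$. We take expectations in \eqref{lagr} and use
\eqref{avg}. For fixed $0<\kappa\le1$ and large $K$ this shows that
\begin{equation}\label{key}
B_K\le\kappa\Lambda\quad\Longrightarrow\quad
V_K\ge v(a)+\frac wL\big(0.33-2x_0^2-2\log\kappa\big).
\end{equation}
For $\kappa=1$ the premise always holds. Together with \eqref{upper} this
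proves (i). If $|x_0|\le2/5$, the bracket with $\kappa=1$ is at least $0.01$.
Then \eqref{upper} forces $L\ge ca^{1/3}/\log a$, and \eqref{defL} gives (iv).

Finally let $x_0\ne0$ and $\kappa=e^{-x_0^2}<1$, and suppose that
$B_K\le\kappa\Lambda$. Then $\Lambda\le g/(1-\kappa)$, so
$L=O(\sqrt{\log a})$. But \eqref{key} and \eqref{upper} again force
$L\ge ca^{1/3}/\log a$, which is impossible for large $K$. Thus
$B_K>\kappa(B_K+g)$, and this is (iii).
\end{proof}

\begin{remark}
By Theorem~12 of \citet{SHZ}, no subsequence of $(p_K(G))_K$ is uniformly
integrable. The spaces themselves are adequate: for $p=\Pi_Kf-Y_0^*$ we have
$|\vartheta(p)-Y_0^*|\le|f-\Pi_Kf|(G_1)$, which tends to zero in $L^2$. With
exact expectations, this $p$ is the outcome of the linear regression that
\citet[Section~6.2]{SHZ} use as a substitute for variance minimization. In our
setting the substitute is therefore consistent, although the problem it
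replaces is not.
\end{remark}

\begin{remark}
Theorem~\ref{main} also describes the large sample limit of the empirical
procedure in \citet[Section~6.1]{SHZ}. Fix $K$ and $d$. The sample variance of
$p^-(G)$ converges almost surely, uniformly on the unit sphere of centered
polynomials. So the minimizers of the sample variance of $\vartheta(p)$
eventually stay in a compact set. By the uniform law of large numbers, all
their limit points are exact minimizers.
\end{remark}

\subsection*{Concluding remark}

Under (H1) and (H2), and for $|x_0|\le2/5$, the exponent $1/3$ is exact. The
constant $2/5$ has not been optimized. For larger $|x_0|$ we have proved that
the upper bounds stay away from the price, but not that they diverge. The
results are asymptotic in $K$, and we make no claim about the degrees used in
practice. They concern exact minimizers, and the proof rests on a relative
difference in variance that tends to zero. The simultaneous choice of
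polynomial increments over several periods is not treated here.

\section{Appendix}

We list the standard facts used above.

\begin{enumerate}
\item[(A1)] From $\int\rho(t)(\zeta-t)^{-1}dt=\zeta-\sqrt{\zeta^2-a^2}$ one
reads off that $|\nabla U|\le a$, that $U=x^2/2$ on $[-a,a]$, and that
$0\le U\le\frac12x^2-\frac12((|x|-a)^+)^2$ on $\mathbb R$. In each half-plane
$U$ is the Poisson integral of its boundary values, with normal derivative
$\pi\rho$. For $p\in\PK$ and $K\ge2$,
\[
|p(\zeta)|\le2a^2e^{U(\zeta)}\int|p|\gamma\qquad(\zeta\in\mathbb C).
\]
Indeed, $pe^{-x^2/2}$ is a combination of the first $K+1$ orthonormal Hermite
functions, and these are bounded by $1$ \citep{In}. This gives the estimate on
$[-a,a]$. It extends to $\mathbb C$ by the maximum principle for $\log|p|-U$.

\item[(A2)] If $F^{(n-1)}$ is Lipschitz, then
$\|F-\Pi_KF\|_\gamma\le C_nK^{-n/2}\|F^{(n)}\|_\gamma$ for $K\ge n$. This
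follows by differentiating the Hermite expansion.

\item[(A3)] We identify $H^2$ with the functions in $L^2(\mathbb R)$ whose
Fourier transform is supported in $[0,\infty)$. The product of two such
functions has integral zero. If $\int|\log m|(1+x^2)^{-1}<\infty$, there is an
analytic (outer) function $\Omega$ in the upper half-plane for which
$\log|\Omega|$ is the Poisson integral of $\log m$. If $p$ is a polynomial and
$pm\in L^2$, then $p\Omega\in H^2$ by Smirnov's theorem. See
\citet[Chapter~II]{Ga}.

\item[(A4)] Let $p$ have degree at most $n$, and let
$\|p\|=\max_{[-R,R]}|p|$. Then $\|p'\|\le n^2\|p\|/R$ (Markov),
$|p(x)|\le e^{n\arcosh(|x|/R)}\|p\|$ for real $|x|>R$ (Chebyshev), and
$\|p\|^2\le\frac{(n+1)^2}{2R}\int_{-R}^Rp^2$ (Legendre expansion).

\item[(A5)] Let $F$ be analytic on the closed unit disk, with $|F|\le e^s$
there for some $s\ge0$, and with $|F|\le1$ on $[-1,0]$. Then
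$\log|F(t)|\le\frac{4s}\pi\arctan\sqrt t$ for $0<t<1$. This is the
two-constants theorem \citep[Section~4.3]{Ra} for the slit disk, which
$\sqrt\zeta$ maps onto a half-disk.
\end{enumerate}

\begin{lemma}\label{osc}
Let $|x_0|+2\le r\le\sqrt a$ and $\omega\ge a/2$. Let $W=e^\Psi$ on $[-r,r]$,
where $W$, $\Psi''$, $\Psi'''$ and $\Psi'(x_0)-i\omega$ are $O(1)$. Let
$\alpha\in H^2$ satisfy $\int|\alpha|^2\le Ca^{-3}$,
$|\alpha|\le Ca^{-2}|y|^{-1}$ and $|\alpha'|\le Ca^{-2}y^{-2}$. Then
\[
\int_{-r}^r\big(\Re(W\alpha)\big)^2=\frac12\int_{-r}^r|W\alpha|^2+O(a^{-5}).
\]
\end{lemma}

\begin{proof}
We must show that $\int_{-r}^rW^2\alpha^2=O(a^{-5})$. Let $\eta$ be a fixed
smooth cutoff that equals $1$ for $|y|\le1/2$ and $0$ for $|y|\ge1$. The
function $\eta W^2e^{-2i\omega y}$ has three bounded derivatives, so its
Fourier transform is $O(|\xi|^{-3})$. The Fourier transform of
$e^{2i\omega y}\alpha^2$ is $O(a^{-3})$ and is supported in
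$[2\omega,\infty)$. By Parseval's formula,
$\int\eta W^2\alpha^2=O(a^{-5})$.

For the remaining part we write $W^2=(W^2)'/(2\Psi')$ and integrate by parts.
On $[-r,r]$ we have $|\Psi'|\ge a/4$. So $(1-\eta)\alpha^2/\Psi'$ and its
derivative are $O(a^{-5}y^{-2})$, and they vanish for $|y|\le1/2$. Hence
$\int_{-r}^r(1-\eta)W^2\alpha^2=O(a^{-5})$ as well.
\end{proof}

\end{document}
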